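# A Sharp Stepsize Threshold for the Stability of Randomized Bregman–Kaczmarz Methods on Inconsistent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the randomized Bregman–Kaczmarz method forgets its starting point when the equations cannot be satisfied. For a $\mu$-strongly convex potential, the usual stepsize range is $0<\eta<2\mu$. We show that stability has a different threshold, $2\mu/\Lambda(A)$, where $\Lambda(A)\in[1,\operatorname{rank}A]$ is computed from the leverage scores. Below it, two runs that use the same rows merge almost surely, for every potential and every right-hand side. If rows may be measured repeatedly, the threshold is exact in mean square for every matrix of rank at least two. In dimension $n\ge11$, the worst-case threshold for almost sure merging lies between $2\mu/n$ and $2\mu/(n-2)$. Above the second value, the method can have a positive Lyapunov exponent. The same instability occurs for the entropy on the simplex, at stepsizes as small as $C\log^4n/n$. Finally, exact row projections can fail to forget the starting point with only three unknowns.

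## 1. Introduction

Bregman–Kaczmarz methods are designed for the selector problem
$$\min_x f(x)\qquad\text{subject to}\qquad Ax=b,$$
where $A\in\mathbb R^{m\times n}$ has rows $a_i^\top$ and $f$ is $\mu$-strongly convex. One iteration samples a row $i=i_k$ and sets
$$u_{k+1}=u_k-\eta\,\frac{a_i^\top x_k-b_i}{\|a_i\|^2}\,a_i,\qquad x_{k+1}=\nabla f^*(u_{k+1}).\tag{1.1}$$
Leplat, Dong, and Yin [1] call this the hard branch of their row-action framework. They prove linear convergence for $0<\eta<2\mu$, assuming feasibility and an error bound.

The recursion is also used without feasibility. For the entropy on the simplex, the soft branch of [1] is exactly (1.1). That paper runs it with a fixed stepsize on noisy data, as the abundance update of a matrix factorization.

In this regime the iterates keep fluctuating, but a basic question remains. Do the data and the sampled rows eventually determine the iterate, or can a small change of the starting point be amplified?

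For Euclidean projected steps, amplification is impossible when $\eta\le2$. For (1.1), the answer depends on
$$\Lambda(A)=\lambda_{\max}\Big(\sum_{i=1}^m\ell_i\,\frac{a_ia_i^\top}{\|a_i\|^2}\Big),\qquad \ell_i=a_i^\top(A^\top A)^+a_i .\tag{1.2}$$
This number is large when the rows of high leverage share a common direction.

**Contribution and outline.** We prove five results.

1. If $\eta<2\mu/\Lambda(A)$, two runs with the same rows merge almost surely, for every $f$ and $b$.
2. For every $A$ of rank at least two and every $\eta>2\mu/\Lambda(A)$, the mean-square sensitivity can grow exponentially. It suffices to repeat the rows of $A$ with arbitrarily small noise and to choose $f$ suitably.
3. For $n\ge11$ and $\eta>2\mu/(n-2)$, the growth can be almost sure, from every starting point and in every direction.
4. For the softmax mirror map, almost sure growth can occur at every stepsize above $C\log^4n/n$. This includes $\eta=1$ in high dimension.
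5. With exact entropic row projections, a symmetric system with three rows drives one of two coordinates to zero at random.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 defines the stability notions. Section 5 contains the first four results, and Section 6 the fifth. Section 7 concludes. The longer proofs are in the appendices.

## 2. Related work and positioning

Three groups of results are close to our question.

### 2.1. Euclidean methods on noisy data

Randomized Kaczmarz converges linearly on consistent systems [2] and reaches a neighborhood of the solution on noisy ones [3]. Tail averaging removes this neighborhood [4]. Euclidean stochastic gradient steps on smooth convex losses are nonexpansive, which is the basis of the stability theory in [5].

### 2.2. Bregman–Kaczmarz and dual averaging

Schöpfer and Lorenz [6] bound the error of sparse Kaczmarz under noise. Extended methods remove the inconsistency by an additional correction [7]. These results measure the distance of one run to a target.

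The closest work is that of Flammarion and Bach [8] on constant-stepsize dual averaging for least squares. Building on [9], they compare a stochastic and a deterministic dual sequence in the norm of the inverse Hessian. For the row oracle, their stepsize is inversely proportional to the dimension. They suggest that this restriction is an artifact of their proof.

### 2.3. Sensitivity of mirror descent

Vansover-Hager, Schliserman, Schlisselberg, and Koren [10] show that mirror descent can be exponentially more sensitive to its initialization than gradient descent. The reproducibility bounds of [11] extend to mirror descent under compatibility conditions, and leave the entropy on the simplex uncovered. Multiplicative weights can be chaotic in congestion games at large stepsizes [12].

### 2.4. Positioning of the present work

Our sufficient condition applies the norm of [8] to two stochastic runs, and the idea is theirs. The main contribution is the converse. The dimension factor cannot be removed from pathwise stability, even for the entropy. This does not contradict the suggestion in [8], which concerns averaged iterates.

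Compared with [10, 12], our objective is least squares and the stepsize can be far inside the usual range. The full-gradient method is then stable, so the instability is caused by row sampling. It holds from every starting point and persists for all time.

We borrow three tools. The potential in Appendix A is a laminate, as used in convex integration [13]. The link between average expansion and the separation of two trajectories is classical for stochastic flows [14]. Appendix B uses drift functions in the sense of [15].

## 3. Preliminaries

### 3.1. Mirror maps

The norm $\|\cdot\|$ is Euclidean. The potential $f$ is proper, closed, and $\mu$-strongly convex. Hence
$$\langle u'-u,\nabla f^*(u')-\nabla f^*(u)\rangle\ge\mu\|\nabla f^*(u')-\nabla f^*(u)\|^2.\tag{3.1}$$
For the entropy on the simplex $\Delta_n$, we have $\nabla f^*=\operatorname{softmax}$ and may take $\mu=1$.

Multiplying $f$, $\eta$, and $u_0$ by the same positive number leaves the primal iterates unchanged. Thus a counterexample with modulus $1$ and stepsize $\eta'$ gives one whenever $\eta/\mu\ge\eta'$. We call this *rescaling*.

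### 3.2. Rows and sampling

All rows are nonzero, and $\hat a_i=a_i/\|a_i\|$. Rows are drawn independently with probabilities $p_i=\|a_i\|^2/\|A\|_F^2$. The history before step $k$ is $\mathcal F_k$. Set
$$\Sigma=\sum_ip_i\hat a_i\hat a_i^\top,\qquad M=\Sigma^+,\qquad B=\sum_i\ell_i\hat a_i\hat a_i^\top .$$
Then $\|\delta\|_M^2=\delta^\top M\delta$ defines a norm on the row space $\mathcal R(A^\top)$, and $p_i\|\hat a_i\|_M^2=\ell_i$.

The trace and the rank of $B$ both equal $\operatorname{rank}A$. Also $\ell_i\le\|a_i\|^2/\sigma_{\min}^+(A)^2$. Therefore
$$1\le\Lambda(A)\le\min\Big\{\operatorname{rank}A,\ \frac{\sigma_{\max}(A)^2}{\sigma^+_{\min}(A)^2}\Big\}.\tag{3.2}$$

We often use the strong law for martingales: averages of martingale differences that are bounded in $L^2$ tend to zero almost surely.

## 4. Coupled runs and stability notions

### 4.1. The difference recursion

Two runs of (1.1) are *coupled* if they use the same rows. Their differences $\delta_k=u_k'-u_k$ and $y_k=x_k'-x_k$ satisfy
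$$\delta_{k+1}=\delta_k-\eta\langle\hat a_{i_k},y_k\rangle\hat a_{i_k}.\tag{4.1}$$
If $f^*$ is $C^2$, the derivative of $u_k$ with respect to $u_0$ in a direction $\delta_0$ also satisfies (4.1), now with $y_k=\nabla^2f^*(u_k)\delta_k$. We call it the *tangent sequence*.

**Definition 4.1.** The method *synchronizes* if any two coupled runs started in $\mathcal R(A^\top)$ satisfy $x_k'-x_k\to0$ almost surely. It is *chaotic* if there is $\lambda>0$ such that, for every $u_0$ and every $\delta_0\ne0$, the tangent sequence satisfies
$$\liminf_{k\to\infty}\tfrac1k\log\|\delta_k\|\ge\lambda\qquad\text{almost surely}.$$
For the softmax map, dual vectors are taken modulo $\mathbf 1$.

### 4.2. Repeated measurements

Let $\mathcal B\subset[-\nu,\nu]$ be finite. The *repeated system* $(A,\mathcal B)$ consists of the equations
$$a_i^\top x=\beta\|a_i\|,\qquad i=1,\dots,m,\quad\beta\in\mathcal B .$$
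It is a version of $Ax=0$ with noise level $\nu$. Repetition does not change $\Sigma$, $B$, or $\Lambda$. A step draws $i_k$ as before and an independent uniform $\beta_k\in\mathcal B$.

## 5. Stability analysis

We start from one identity and then proceed in three stages.

- Theorems 5.2 and 5.4 determine the mean-square threshold of each matrix.
- Theorem 5.6 turns mean-square growth into almost sure growth.
- Theorem 5.8 replaces the constructed potential by the entropy.

### 5.1. A common one-step identity

**Proposition 5.1 (One-step identity).** *Let $\delta_0\in\mathcal R(A^\top)$. Coupled differences and tangent sequences satisfy*
$$\mathbb E[\|\delta_{k+1}\|_M^2\mid\mathcal F_k]=\|\delta_k\|_M^2-2\eta\langle\delta_k,y_k\rangle+\eta^2y_k^\top By_k.\tag{5.1}$$

*Proof.* Expand the square in (4.1). Since $\delta_k\in\mathcal R(A^\top)$, the mean of the cross term is $-2\eta\,\delta_k^\top M\Sigma y_k=-2\eta\langle\delta_k,y_k\rangle$. The last term follows from $p_i\|\hat a_i\|_M^2=\ell_i$. ∎

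For the full-gradient step $\delta_{k+1}=\delta_k-\eta\Sigma y_k$, the same identity holds with $\Sigma\preceq I$ in place of $B$. That method is therefore stable for all $\eta\le2\mu$.

### 5.2. Synchronization below the threshold

**Theorem 5.2 (Sufficient condition).** *Let $f$ and $b$ be arbitrary, and let $\delta_0\in\mathcal R(A^\top)$. If $\eta\le2\mu/\Lambda(A)$, then $\|\delta_k\|_M^2$ is a supermartingale. If the inequality is strict, then*
$$\sum_{k\ge0}\mathbb E\|x_k'-x_k\|^2\le\frac{\|u_0'-u_0\|_M^2}{\eta\,(2\mu-\eta\Lambda(A))},$$
*and the method synchronizes.*

*Proof.* By (3.1), or its infinitesimal form, $\langle\delta_k,y_k\rangle\ge\mu\|y_k\|^2$. The last two terms of (5.1) thus sum to at most $-\eta(2\mu-\eta\Lambda)\|y_k\|^2$. Take expectations and sum. A nonnegative series with finite expectation converges almost surely. ∎

By (3.2), the theorem covers the whole range $(0,2\mu)$ when the nonzero singular values of $A$ are equal.

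### 5.3. Exactness for every matrix

Suppose that the Hessian of $f^*$ is $vv^\top/\mu$, with $v$ a leading unit eigenvector of $B$. Then both estimates in the last proof are equalities. A constant Hessian of this form gives no lasting growth for $\eta<2\mu$, because $\langle v,\delta_k\rangle$ decays.

The next lemma lets the noise select a new rank-one Hessian. Write $\mathcal H=\{H=H^\top:0\preceq H\preceq I\}$.

**Lemma 5.3 (Randomized curvature).** *Let $\alpha\in(0,1)$ and $\eta,\nu>0$. Let $v_1,\dots,v_n$ be a basis of unit vectors with $\langle\hat a_i,v_j\rangle\ne0$ for all $i,j$. Consider a family of functions $\Phi:\mathcal H\to\mathbb R$ with a common Lipschitz constant, such that*
$$\Phi(0)=0,\qquad\inf_\Phi\sum_{j=1}^n\Phi(\alpha v_jv_j^\top)>0.$$
*Then there are $c>0$, a finite set $\mathcal B\subset[-\nu,\nu]$, and a $C^\infty$ function $\varphi$ with bounded third derivatives, such that $cI\preceq\nabla^2\varphi\preceq I$ and*
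$$\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}\Phi\big(\nabla^2\varphi(u+\eta\beta\hat a_i)\big)\ge c\qquad\text{for all }u,\ i,\ \Phi.\tag{5.2}$$

Appendix A contains the proof. The potential $f=\varphi^*$ is smooth and $1$-strongly convex.

To apply (5.2), let $\mathcal G_k$ be generated by $i_0,\dots,i_{k-1}$ and $\beta_0,\dots,\beta_{k-2}$, for $k\ge1$. Since the right-hand side does not appear in (4.1), $\delta_k$ is $\mathcal G_k$-measurable. Moreover,
$$u_k=\tilde u_k+\eta\beta_{k-1}\hat a_{i_{k-1}},\tag{5.3}$$
where $\tilde u_k$ is $\mathcal G_k$-measurable. Hence $\Phi$ may be chosen as a function of $\delta_k$.

**Theorem 5.4 (Exact mean-square threshold).** *Let $\operatorname{rank}A\ge2$, $\eta>2\mu/\Lambda(A)$, and $\nu>0$. There are a smooth $\mu$-strongly convex $f$ and a repeated system $(A,\mathcal B)$ with noise level $\nu$ such that $\mathbb E\|\delta_k\|^2$ grows exponentially. This holds for every $u_0$ and every tangent sequence with $0\ne\delta_0\in\mathcal R(A^\top)$.*

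*Proof.* Rescale to $\mu=1$. Choose $\alpha<1$ with $\eta\alpha\Lambda>2$. Choose a generic basis of unit vectors $v_j$ near a leading eigenvector of $B$, so that $\eta\alpha\,v_j^\top Bv_j>2$ and $\langle\hat a_i,v_j\rangle\neq0$. For $\delta\in\mathcal R(A^\top)$ with $\|\delta\|_M=1$, set
$$\Phi_\delta(H)=\mathbb E_i\|\delta-\eta\hat a_i\hat a_i^\top H\delta\|_M^2-1.$$
The computation in Proposition 5.1 gives
$$\Phi_\delta(\alpha v_jv_j^\top)=\eta\alpha\,\langle v_j,\delta\rangle^2\,(\eta\alpha\,v_j^\top Bv_j-2).$$
The sum over $j$ is bounded away from zero because the $v_j$ form a basis. Lemma 5.3 and (5.3) yield
$$\mathbb E[\|\delta_{k+1}\|_M^2\mid\mathcal G_k]\ge(1+c)\|\delta_k\|_M^2\qquad(k\ge1).$$
Finally, $\mathbb E\|\delta_1\|_M^2>0$ because some row is not parallel to $\delta_0$. ∎

### 5.4. Almost sure instability

Mean-square growth could be caused by rare sequences of rows. To exclude this, we estimate the logarithm of the norm. The cost is a change from $n$ to $n-2$.

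**Lemma 5.5 (Logarithmic expansion).** *Let $n\ge11$, $\kappa>2/(n-2)$, and $\kappa^2(n-1)\le1/2$. Let $\zeta$ be uniform on $\{1\}\times\{\pm1\}^{n-1}$. There is $c>0$ such that, for all $q$ near $e_1$ and all unit vectors $w$,*
$$\mathbb E\log\big\|w-\kappa\langle q,w\rangle\langle q,\zeta\rangle\zeta\big\|^2\ge c\,\langle q,w\rangle^2 .$$

*Proof.* Set $t=\kappa\langle q,w\rangle$. The squared norm is $1+X$, where
$$X=t\langle q,\zeta\rangle\big(nt\langle q,\zeta\rangle-2\langle w,\zeta\rangle\big).$$
Since $\mathbb E\zeta\zeta^\top=I$, we have $\mathbb EX=t^2(n\|q\|^2-2/\kappa)$. For $q$ near $e_1$, the number $1+X$ stays away from zero because $\kappa\sqrt n<1$. The function $(X-\log(1+X))/X^2$ is continuous. Hence $\mathbb E\log(1+X)=t^2\Gamma(q,w)$ with $\Gamma$ continuous. By compactness, it suffices to bound $\Gamma(e_1,w)$ below by a positive constant when $w_1\ne0$.

Let $q=e_1$, so that $t=\kappa w_1$. Set $\vartheta=n-2-2/\kappa>0$, $Z=\sum_{j\ge2}w_j\zeta_j$, and $Y=1-Z^2$. Then $1+X=1+(2+\vartheta)t^2-2tZ$. The symmetry of $Z$ gives
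$$2\,\mathbb E\log(1+X)=\mathbb E\log\big((1+(2+\vartheta)t^2)^2-4t^2Z^2\big)\ge\mathbb E\log(1+2\vartheta t^2+4t^2Y).$$
We have $\mathbb EY=w_1^2=t^2/\kappa^2$. The bound $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ gives $\mathbb EY^2\le2$. Also,
$$4t^2Z^2\le4\kappa^2w_1^2(1-w_1^2)(n-1)\le1/2.$$
Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\kappa^2\le1/20$, we obtain
$$\mathbb E\log(1+4t^2Y)\ge4t^4/\kappa^2-32t^4\ge0.$$
The argument of the logarithm is bounded above. The additional term $2\vartheta t^2$ therefore contributes at least a positive multiple of $t^2$. ∎

**Theorem 5.6 (Chaos above the threshold).** *Let $n\ge11$, $\eta>2\mu/(n-2)$, and $\nu>0$. There are a smooth $\mu$-strongly convex $f$ on $\mathbb R^n$ and a repeated system of rank $n$ and noise level $\nu$ on which (1.1) is chaotic. Moreover, coupled runs with $u_0\ne u_0'$ satisfy $\mathbb P(x_k'-x_k\to0)=0$.*

*Proof.* For $n\ge11$, we have $4(n-1)/(n-2)^2<1/2$. By rescaling, we may thus assume $\mu=1$ and $\eta^2(n-1)\le1/2$. Choose $\alpha<1$ with $\kappa=\eta\alpha>2/(n-2)$.

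Take the rows $\hat a=\Sigma^{1/2}\zeta$, where $\zeta\in\{1\}\times\{\pm1\}^{n-1}$ and
$$\Sigma=\operatorname{diag}(1-(n-1)\varepsilon,\varepsilon,\dots,\varepsilon).$$
They have unit norm and second moment $\Sigma$. For $\|\delta\|_M=1$, set
$$\Phi_\delta(H)=\mathbb E\log\|\delta-\eta\hat a\hat a^\top H\delta\|_M^2 .$$
Since $\eta<1$, these logarithms are uniformly bounded and Lipschitz on $\mathcal H$.

With $w=\Sigma^{-1/2}\delta$ and $q=\Sigma^{1/2}v$, the value $\Phi_\delta(\alpha vv^\top)$ is the left side of Lemma 5.5. Choose $\varepsilon$ small and a basis of unit vectors $v_j$ near $e_1$. Then $\langle\hat a,v_j\rangle\ne0$ and $\Phi_\delta(\alpha v_jv_j^\top)\ge c\langle v_j,\delta\rangle^2$. Lemma 5.3 and (5.3) give, with a new $c>0$,
$$\mathbb E\big[\log\|\delta_{k+1}\|_M^2-\log\|\delta_k\|_M^2\mid\mathcal G_k\big]\ge c\qquad(k\ge1).\tag{5.4}$$
The increments are bounded, so the strong law proves chaos.

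For coupled runs, $y_k=\bar H_k\delta_k$ with $\bar H_k\in\mathcal H$ and $\|\bar H_k-\nabla^2\varphi(u_k)\|\le C\|\delta_k\|$. Thus $\delta_k$ never vanishes, and (5.4) holds with $c-C'\|\delta_k\|$ on the right. On the event $\delta_k\to0$, the strong law would give exponential growth. This event has probability zero. The claim follows because $\nabla^2\varphi\succeq cI$. ∎

**Corollary 5.7 (Worst-case threshold).** *Let $\eta_n$ be the supremum of the stepsizes for which (1.1) synchronizes for every $\mu$-strongly convex $f$ and every system with $n$ unknowns. For $n\ge11$,*
$$\frac{2\mu}{n}\le\eta_n\le\frac{2\mu}{n-2}.$$

This follows from Theorem 5.2, (3.2), and Theorem 5.6.

### 5.5. The entropy geometry on the simplex

The potentials above have rapidly oscillating Hessians. The next result shows that such oscillation is not needed.

**Theorem 5.8 (Chaos for the softmax map).** *There is an absolute constant $C$ with the following property. Let $n-1$ be a sufficiently large power of two, and let $\eta\ge C\log^4n/n$. There is a system with $4(n-2)$ rows and positive entries on which (1.1), with $\nabla f^*=\operatorname{softmax}$, is chaotic. Moreover, coupled runs with $x_0\ne x_0'$ satisfy*
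$$\mathbb P\big(x_k'(j)/x_k(j)\to1\text{ for all }j\big)=0.$$

Theorem 5.2 excludes chaos for $\eta\le2/n$. The stepsize is therefore optimal up to the logarithmic factor.

The proof is in Appendix B. Half of the rows pull one coordinate toward $1/2$. The other half have large residuals and keep redistributing the remaining mass. This redistribution plays the role of the new Hessian in Lemma 5.3.

### 5.6. Summary of the stability hierarchy

The results can be read as three stepsize ranges.

1. Below $2\mu/\Lambda(A)$, the method synchronizes for all geometries and all data.
2. Above $2\mu/\Lambda(A)$, mean-square stability fails for some geometry and some repeated measurements with the same rows.
3. Above $2\mu/(n-2)$, some problems are chaotic. Up to a logarithmic factor in the stepsize, the entropy is among them.

## 6. Exact row projections: a three-row example

The relaxed step (1.1) replaces the exact Bregman projection, which moves $u_k$ along $a_i$ until the sampled equation holds [1, Appendix C]. One might expect the exact step to be more stable. Consider, on $\Delta_3$,
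$$x(1)+2x(2)=\tfrac12,\qquad 2x(1)+x(2)=\tfrac12,\qquad x(1)+x(2)=\beta.\tag{6.1}$$
Scale the third equation so that sampling is uniform. Here $B$ has rank and trace two, so $\Lambda<2$. The relaxed entropic method with $\eta=1$ therefore synchronizes.

**Proposition 6.1 (Symmetry breaking).** *Let $81/82<\beta<1$, and apply randomized exact entropic projections to (6.1). Almost surely, exactly one of $x_k(1)$ and $x_k(2)$ tends to zero. From the barycenter, each outcome has probability $1/2$. There are coupled runs that have different outcomes with probability arbitrarily close to one.*

*Proof.* Set $v_j=\log(x(j)/x(3))$ and $R=\beta/(1-\beta)>81$. The equations become
$$e^{v_1}+3e^{v_2}=1,\qquad3e^{v_1}+e^{v_2}=1,\qquad e^{v_1}+e^{v_2}=R.$$
The projections move $v$ along $(1,2)$, $(2,1)$, and $(1,1)$, respectively.

Let $(\alpha_1,\alpha_2,\alpha_3)=(0,-\log3,\log R)$ and $(r_1,r_2,r_3)=(2,\frac12,1)$. On curve $j$, we have $v_1\to\alpha_j$ as $v_2\to-\infty$. By continuity of the scalar root, projection onto curve $i$ then changes $v_2$ by $r_i(\alpha_i-\alpha_j)+o(1)$. For independent uniform $i$ and $j$,
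$$\mathbb E\,r_i(\alpha_i-\alpha_j)=\frac{4\log3-\log R}{18}=:-2\varepsilon<0.$$
Choose $T$ so that the error is at most $\varepsilon$ when $v_2\le-T$. The partial sums of $r_{i_k}(\alpha_{i_k}-\alpha_{i_{k-1}})+\varepsilon$ tend to $-\infty$ almost surely, so their supremum is finite. Hence, from a point of a curve with $v_2$ sufficiently negative, the run stays below $-T$ and $v_2\to-\infty$ with probability close to one. The same holds for $v_1$. This proves the last claim.

Next apply row 3 and then row 1. The first step preserves $v_2-v_1$. The second subtracts $t(1,2)$, where $t>0$ and $1\ge e^{-2t}R$. The pair lowers $v_2-v_1$ by at least $\frac12\log R$ and ends with $v_1\le0$. From any state with $v_2\le v_1$, a fixed number of such pairs makes $v_2$ as negative as required. The case $v_1\le v_2$ is symmetric.

The probability that some $v_j$ tends to $-\infty$ is thus bounded below over all states. By Lévy's zero-one law, it equals one. The two outcomes exclude each other because $\max(v_1,v_2)\ge-\log4$ on the curves. Symmetry gives the value $1/2$. ∎

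## 7. Conclusion

On inconsistent data, the stable range of the randomized Bregman–Kaczmarz method can be shorter than $(0,2\mu)$ by a factor close to the dimension. The loss is measured by $\Lambda(A)$, and it occurs for the entropy on the simplex. Exact row projections do not repair it.

The results have limits. The examples do not quantify the lasting distance between two runs. The entropy example needs a large dimension and large residuals. We have not determined $\eta_n$ inside the interval of Corollary 5.7. For the ReLU and soft-thresholding maps, Theorem 5.2 applies, but we do not know whether a dimension-free stepsize suffices.

## Appendix A. Proof of Lemma 5.3

**The potential.** Let $p>0$ be small. Choose a smooth $1$-periodic function $\theta$ with values in $[0,1]$. In each period, it equals $1$ on a set of measure $p-p^2$ and vanishes outside a set of measure $p$. Let $\bar\theta\le p$ be its mean, and let $\psi$ be periodic with $\psi''=\theta-\bar\theta$.

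For large $\omega$, set
$$s_j=\omega^j\langle v_j,u\rangle,\qquad\theta_j=\theta(s_j),\qquad\chi_j=\prod_{l<j}(1-\theta_l),$$
and define
$$\varphi(u)=\frac{p^2}2\|u\|^2+\alpha\sum_{j=1}^n\Big(\frac{\bar\theta}2\langle v_j,u\rangle^2+\omega^{-2j}\chi_j\,\psi(s_j)\Big).$$
Each derivative of $\chi_j$ costs a factor $O(\omega^{j-1})$. For fixed $p$, it follows that $\nabla^2\varphi(u)=H(s)+O(1/\omega)$ uniformly in $u$, where
$$H(s)=p^2I+\alpha\sum_j\big(\chi_j\theta_j+\bar\theta(1-\chi_j)\big)v_jv_j^\top .$$
Since $\sum_j\chi_j\theta_j=1-\prod_j(1-\theta_j)\le1$, we have
$$p^2I\preceq H(s)\preceq\big(p^2+\alpha(1+np)\big)I.$$
For small $p$ and large $\omega$, this gives $\frac{p^2}2I\preceq\nabla^2\varphi\preceq I$. The third derivatives are bounded.

**Uniform phases.** Let $s$ be uniform on the torus. If all $\theta_j$ vanish, then $H(s)=p^2I$. For each $j$, with probability $p+O(p^2)$, we have $\theta_j=1$ and all other $\theta_l=0$. In that case $H(s)=\alpha v_jv_j^\top+O(p)$. The remaining cases have probability $O(p^2)$. Uniformly in $\Phi$,
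$$\mathbb E\,\Phi(H(s))=p\sum_j\Phi(\alpha v_jv_j^\top)+O(p^2).$$
Fix $p$ so small that this is bounded below by a positive constant.

**Phases produced by the noise.** Let $\beta$ be uniform on $[-\nu,\nu]$, and consider the phase vector at $u+\eta\beta\hat a_i$. Its Fourier coefficient at $z\in\mathbb Z^n\setminus\{0\}$ has modulus at most
$$\Big(2\pi\eta\nu\,\Big|\sum_jz_j\omega^j\langle v_j,\hat a_i\rangle\Big|\Big)^{-1}.$$
The sum is a nonconstant polynomial in $\omega$, so this bound tends to zero, uniformly in $u$.

The functions $\Phi\circ H$ are uniformly bounded and Lipschitz. Their Fejér means of one fixed degree therefore approximate them uniformly. Thus the positive lower bound holds for the average over $\beta$ once $\omega$ is large. With $\omega$ fixed, the integrands are uniformly Lipschitz in $\beta$. A sufficiently fine grid $\mathcal B$ gives (5.2). ∎

## Appendix B. Proof of Theorem 5.8

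Let $d=n-1$, and set
$$L=1+3\log d,\qquad\gamma=C_0L^4/d,\qquad s^2=c_0\gamma .$$
We first choose a small absolute constant $c_0$, then a large absolute constant $C_0$, then a large $d$, and finally a small $\varepsilon>0$.

The letter $C$ denotes absolute constants that do not depend on $C_0$. The notation $o(\cdot)$ refers to $d\to\infty$. Constants in $O(\cdot)$ may depend on $d$, but not on $\varepsilon$ or the state. We prove the theorem for $\eta\ge2\gamma$.

### B.1. The system

Let $\Xi$ consist of the $d-1$ nonconstant rows of the Sylvester–Hadamard matrix and their negatives. For uniform $\xi\in\Xi$, we have $\xi\perp\mathbf 1$, $|\xi_j|=1$, and $\mathbb E\xi\xi^\top=\frac d{d-1}P$, where $P$ projects onto $\mathbf 1^\perp$.

Let $\hat x=(\frac12,\frac1{2d},\dots,\frac1{2d})$. Each $\xi$ gives two pairs:
$$\text{type I: }\ c=(1,\varepsilon\xi),\ \ \beta=0;\qquad\text{type II: }\ c=(0,\varepsilon\xi),\ \ \beta=\frac{s}{\gamma\varepsilon}.$$
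The corresponding row is $a=c+r\mathbf 1$, where $r>\varepsilon$ is chosen so that $\|a\|^2=\eta/\gamma\ge2$. Its right-hand side is $\langle a,\hat x\rangle+\beta$. All entries are positive, and sampling is uniform.

Represent dual vectors modulo $\mathbf 1$ in $\mathcal U=\{(t,w)\in\mathbb R\times\mathbb R^d:w\perp\mathbf 1\}$. Since $\langle\mathbf 1,x-\hat x\rangle=0$, the recursions become
$$u^+=u-\gamma(\langle c,x-\hat x\rangle-\beta)c,\qquad\delta^+=\delta-\gamma\langle c,y\rangle c.$$
In this appendix, $M$ is the inverse of $\mathbb Ecc^\top$ on $\mathcal U$. For $\delta=(\tau,h)$,
$$N:=\|\delta\|_M^2=2\tau^2+\frac{d-1}{d\varepsilon^2}\|h\|^2 .$$
Thus $\|c\|_M^2=d+1$ for type I and $d-1$ for type II. Expectations below are conditional on the current state.

### B.2. Coordinates and elementary estimates

For $u=(t,w)$, write $x=(p,(1-p)\pi)$, where
$$\pi=\operatorname{softmax}(w),\qquad p=\frac1{1+e^{-z}},\qquad z=t-\log\sum_je^{w_j}.$$
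Set $J=1/(p(1-p))=2+2\cosh z$ and $\tilde h_j=h_j-\langle\pi,h\rangle$. Define
$$\rho=\tau-\langle\pi,h\rangle,\qquad V=\sum_j\pi_j\tilde h_j^2,\qquad Q=\sum_j\pi_j^2\tilde h_j^2,$$
$$W=\rho^2+V=\sum_j\pi_j(\tau-h_j)^2,\qquad G=\rho^2/J^2,\qquad Y=\sqrt{GW}.$$
For small $\varepsilon$,
$$Q\le V\le2\varepsilon^2N,\qquad W\le N,\qquad\rho^2/J\le Y.$$

We use three properties of $y$, whose first coordinate is denoted by $y^0$:
$$\|y\|_1\le2\sqrt W,\qquad y^0=\rho/J+O(\varepsilon\sqrt W),\qquad0\le\langle\delta,y\rangle\le2(\rho^2/J+V).\tag{B.1}$$
For a tangent vector, they follow from $y=x\odot(\delta-\langle x,\delta\rangle\mathbf 1)$ and
$$\langle\delta,y\rangle=\operatorname{Var}_x(\delta)=\rho^2/J+(1-p)V.$$
They also hold for a coupled difference with $\|\delta\|_\infty\le\varepsilon$. Indeed, along the segment the variance changes by a factor $1+O(\varepsilon)$. The second derivative of softmax in direction $\delta$ has $\ell_1$ norm at most $2\operatorname{Var}_x(\delta)=O(\varepsilon\sqrt W)$.

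Up to errors $O(\varepsilon)$ in $u$ and $O(\varepsilon\sqrt W)$ in $\delta$, the two types act as follows.

- Type I sends $z$ to $z-\gamma(p-\frac12)$ and $\rho$ to $(1-\gamma/J)\rho$. It fixes $w$ and $h$.
- Type II sends $w$ to $w+s\xi$. It fixes $t$ and $\delta$.

Let $\partial$ denote differentiation in $w$ along $\xi$, and let $S=-\sum_j\pi_j\log\pi_j$. For $1\le k\le4$, we have $|\partial^k\pi_j|\le C\pi_j$ and $|\partial^k\log\pi_j|+|\partial^kz|\le C$. Using $V=\frac12\sum_{j,l}\pi_j\pi_l(h_j-h_l)^2$, we obtain
$$|\partial^kF|\le CF\ \ \text{for }F\in\{V,W,J\},\qquad|\partial^k\rho|\le C\sqrt V,\qquad|\partial^kS|\le CL.\tag{B.2}$$
The first bound passes to products and quotients.

### B.3. Growth of the norm

Write $N^+=N(1+X)$. Then
$$NX=-2\gamma\langle c,y\rangle\,c^\top M\delta+\gamma^2\langle c,y\rangle^2\|c\|_M^2 .$$
The bound $\|y\|_1\le\|\delta\|_\infty\le\sqrt N$ holds for all coupled differences and tangent vectors. It gives $|X|\le C\gamma\sqrt d=o(1)$, so $\delta$ never vanishes. For type II, $X=O(\varepsilon)$.

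Under (B.1), the identity $\mathbb E(c^\top M\delta)^2=N$ gives
$$\mathbb EX^2\le C(\gamma^2+\gamma^4d^2)\,W/N=o(\gamma)\,W/N.$$
As in Proposition 5.1, the type I rows give $N\,\mathbb EX\ge-2\gamma\langle\delta,y\rangle+\frac12\gamma^2d\,(y^0)^2$. Hence
$$N\,\mathbb E\log(1+X)\ge\tfrac14\gamma^2d\,G-5\gamma W.\tag{B.3}$$
It remains to show that $W\le CL^4G$ on average.

Set $Z=N/N^+-1$. Then $|Z|\le2|X|$ and $|Z+X|\le2X^2$. Therefore
$$|\mathbb EZ|=O(W/N),\qquad\mathbb EZ\le4\gamma/J+o(\gamma)+O(\varepsilon).\tag{B.4}$$
For a function $\Psi$ of the state, define
$$\mathcal D\Psi:=N\,\mathbb E\Big[\frac{\Psi^+}{N^+}-\frac\Psi N\Big]=\mathbb E[\Psi^+-\Psi]+\Psi\,\mathbb EZ+\mathbb E[Z(\Psi^+-\Psi)].\tag{B.5}$$

### B.4. Three drift inequalities

We use
$$\Psi_1=JW,\qquad\Psi_2=(L-S)V,\qquad\Psi_3=\frac{\rho^2V}{JW}.$$
Each is $C^1$ and homogeneous of degree two in $(\rho,\sqrt V)$. The errors in the description of the steps change $\Psi_1$ by $O(\varepsilon JW)$, and $\Psi_2,\Psi_3$ by $O(\varepsilon W)$. Since $\Psi_2,\Psi_3=O(\varepsilon^2N)$, their terms $\Psi\,\mathbb EZ$ are also $O(\varepsilon W)$.

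**First function.** We have $J'=(2p-1)J$ and $(2p-1)^2=1-4/J$. Up to the stated errors, type I does not increase $W$ and gives
$$J^+-J\le-\tfrac\gamma2(J-4)+C\gamma^2J.\tag{B.6}$$
By symmetry of $\xi$ and (B.2), type II increases $\Psi_1$ by at most $Cs^2JW$ in mean. The last term of (B.5) is $(o(\gamma)+O(\varepsilon))JW$, because type I changes $\Psi_1$ by a relative amount at most $C\gamma$. With (B.4) and $c_0$ small,
$$\mathcal D\Psi_1\le-\tfrac\gamma8JW+C\gamma W.\tag{B.7}$$

**Second function.** Let $R=\sum_j\pi_j^2$, and let $\Delta$ be the Laplacian in $w\in\mathbb R^d$. Direct differentiation gives
$$\partial_{w_j}V=\pi_j(\tilde h_j^2-V),\qquad\Delta V=2RV-4Q,$$
$$\partial_{w_j}S=-\pi_j(\log\pi_j+S),\qquad-\Delta S=1-R-2\sum_j\pi_j^2(\log\pi_j+S)\ge1-R-2RS.$$
Since $\pi_j\log\pi_j\ge-1/e$, we also have $-2\langle\nabla V,\nabla S\rangle\ge-2V/e-2RSV$. As $S\le\log d$,
$$\Delta\Psi_2\ge\big(1-2/e+R(2L-1-6S)\big)V-4LQ\ge V/4-4LQ.$$
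The function $\Psi_2$ is constant along $\mathbf 1$, so $\mathbb E\,\partial^2\Psi_2=\frac d{d-1}\Delta\Psi_2$. In the Taylor expansion for type II, odd terms cancel and the remainder is at most $Cs^4LV$. Type I fixes $\Psi_2$ up to $O(\varepsilon W)$. Since $s^2L=o(1)$,
$$\mathcal D\Psi_2\ge s^2(V/32-2LQ)-O(\varepsilon W).\tag{B.8}$$

**Third function.** Write $\Psi_3=F\rho^2$ with $F=V/(JW)\le1/J$. By (B.2),
$$\partial^2\Psi_3\ge2F(\partial\rho)^2-CY,\qquad|\partial^4\Psi_3|\le CW.$$
Moreover, $\mathbb E(\partial\rho)^2=\frac d{d-1}Q$ and $FQ\ge Q/J-\rho^2/J\ge Q/J-Y$. Type I changes $\Psi_3$ by at most $C\gamma\Psi_3+O(\varepsilon W)$, and $\Psi_3\le Y$. Therefore
$$\mathcal D\Psi_3\ge\tfrac{s^2}2\,Q/J-C\gamma Y-Cs^4W-O(\varepsilon W).\tag{B.9}$$

### B.5. Time averages

Write $[F]=\frac1K\sum_{k<K}F_k/N_k$. We first show that, almost surely,
$$\liminf_{K\to\infty}[W]\ge w_*>0\tag{B.10}$$
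for a deterministic $w_*$. In this step only, constants may depend on $\varepsilon$.

Since $\mathbb E\beta c=0$, the drift of $\|u\|_M^2$ is $-2\gamma\langle u,x-\hat x\rangle$ plus a bounded term. On $\mathcal U$,
$$\langle u,x-\hat x\rangle\ge\max_ju_j-\langle u,\hat x\rangle-\log n\ge c'\|u\|-\log n$$
for some $c'>0$, because $\hat x$ is interior. By Jensen's inequality, the drift of $\|u\|_M$ is below a negative constant outside a compact set. Its increments are bounded. The strong law then shows that this set is visited with lower frequency at least a positive constant. On this set,
$$W\ge(\min_j\pi_j)(d\tau^2+\|h\|^2)$$
is at least a fixed multiple of $N$. This proves (B.10).

The quantities $\Psi_2/N$ and $\Psi_3/N$ are bounded, and $0\le\Psi_1/N\le J$. For small $c_0$, (B.2) and (B.6) also give $\mathbb E(J^+)^2\le(1-\gamma/4)J^2+C\gamma$. Hence $J_k$ is bounded in $L^2$, and the strong law applies to all three drift inequalities.

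By (B.10), terms that vanish as $K\to\infty$ can be absorbed into multiples of $[W]$. Choose $\varepsilon$ small enough. Then, almost surely and for all large $K$, (B.7)–(B.9) yield
$$[JW]\le C[W],\qquad[V]\le CL[Q]+\gamma[W],\qquad[Q/J]\le C[Y]+C\gamma[W].$$

The second bound gives $[W]\le CL[Q+\rho^2]$. Since $Q+\rho^2\le W$, the Cauchy–Schwarz inequality gives
$$[Q+\rho^2]^2\le[(Q+\rho^2)/J]\,[JW]\le C\big([Y]+\gamma[W]\big)[W].$$
As $\gamma L^2=o(1)$, we get $[W]\le CL^2[Y]$. Finally, $[Y]^2\le[G][W]$, and so
$$[W]\le C_1L^4[G]$$
with an absolute constant $C_1$.

Take $C_0=24C_1$. By (B.3) and the strong law,
$$\liminf_{K\to\infty}\frac1K\log N_K\ge\gamma\Big(\frac{C_0}{4C_1}-5\Big)w_*=\gamma w_*>0.$$
This proves chaos.

For coupled runs, on the event $\delta_k\to0$, property (B.1) holds for all large $k$. The same argument then gives exponential growth of $N_k$, so this event has probability zero. Convergence of all the ratios $x_k'(j)/x_k(j)$ to one is equivalent to $\delta_k\to0$ in $\mathcal U$. ∎
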